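\documentclass{amsart}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title[Zeros of monotone maps in Lebesgue spaces]
{A short proof of strong convergence to zeros of monotone maps in
Lebesgue spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Monotone operators, strong convergence, $L_p$ spaces,
acceptably paired sequences, weighted averages}
\subjclass[2020]{47H05, 47J25}

\begin{abstract}
Let $A$ be a bounded maximal monotone map from $L_p$, $1<p\le2$, into its
dual, and suppose that $A$ has a zero. We give a short, self-contained proof
that the explicit algorithm of Bello, Uba, Omojola, Onyido and Udeani
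converges strongly to the zero of least norm. The proof applies one inequality
twice to a running average of the iterates. It uses no resolvents and no path
of regularized solutions, and it also works under weaker conditions on the
parameters.
\end{abstract}

\maketitle

\section{Introduction}

\noindent Let $E$ be a smooth real Banach space with dual $E^*$. The
normalized duality map $J:E\to E^*$ is determined by
$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. A map $A:E\to E^*$ is {\it bounded} if
it is bounded on bounded sets, and {\it monotone} if
\[
\langle x-y,Ax-Ay\rangle\ge0\qquad\text{for all }x,y\in E.
\]
It is {\it maximal monotone} if, in addition, for $x\in E$ and $u\in E^*$,
\begin{equation}\label{max}
\langle x-y,u-Ay\rangle\ge0\ \text{ for all }y\in E
\quad\Longrightarrow\quad Ax=u.
\end{equation}

\noindent Our concern is the equation $Ax=0$. When $A$ is the derivative of a
convex function, its solutions are the minimizers of that function. In Hilbert
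spaces, Bruck solved the equation by an explicit iteration whose parameters
are {\it acceptably paired} (see Section~\ref{prelim}).

\begin{theorem}[\cite{Bruck}]\label{bruck}
Let $U$ be a maximal monotone operator on a Hilbert space $H$ with
$0\in R(U)$, let $z\in H$, and let $\{\alpha_n\}$ and $\{\theta_n\}$ be
acceptably paired. If bounded sequences $\{x_n\}$ and $\{v_n\}$ satisfy
\[
x_{n+1}=x_n-\alpha_n\big(v_n+\theta_n(x_n-z)\big),\qquad v_n\in Ux_n,
\]
then $\{x_n\}$ converges strongly to the zero of $U$ nearest to $z$.
\end{theorem}

\noindent Related schemes were studied in \cite{Bak} and, for maps from a
Banach space into its dual, in \cite{AKL,CI}. Bello, Uba, Omojola, Onyido and
Udeani \cite{Bello} treated $L_p$ with Bruck's parameters. Their main result is
the following.

\begin{theorem}[{\cite[Theorems 3.1 and 3.2]{Bello}}]\label{bello}
Let $E=L_p$, $1<p\le2$, let $A:E\to E^*$ be bounded and maximal monotone with
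$0\in R(A)$, and let $x_1\in E$. There is $\gamma>0$ such that, for all
acceptably paired sequences $\{\alpha_n\}$ and $\{\theta_n\}$ in $(0,1)$ with
$\alpha_n\le\gamma\theta_n$, the iterates
\begin{equation}\label{alg}
x_{n+1}=J^{-1}(Jx_n-\alpha_nAx_n-\alpha_n\theta_nJx_n),\qquad n\ge1,
\end{equation}
converge strongly to $x^*=\Pi_{A^{-1}(0)}0$, the zero of $A$ of least norm.
This is the only zero such that $\langle z-x^*,Jx^*\rangle\ge0$ for all
$z\in A^{-1}(0)$.
\end{theorem}

\noindent This statement differs from the printed one at three points, and each
change is necessary.
\begin{itemize}
\item The constant $\gamma$ is the one supplied by the boundedness theorem
\cite[Theorem 3.1]{Bello}, on which the convergence proof there relies. For an
arbitrary $\gamma$ the iterates can be unbounded (Example~\ref{ex1}). We prove
convergence whenever they are bounded, whatever the value of $\gamma$.
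\item Condition \eqref{p3} below is printed in \cite{Bello} with a lower limit.
Bruck's definition has a limit (see also \cite[Definition 1.2]{Kor}), and the
proof in \cite{Bello} uses a limit. With a lower limit the theorem is false,
however small $\gamma$ is (Example~\ref{ex2}).
\item The last inequality is printed with the opposite sign. The sign above is
the one that characterizes $\Pi_{A^{-1}(0)}0$, as the case $E=\mathbb R$,
$A^{-1}(0)=[1,2]$ shows.
\end{itemize}

\noindent The proof in \cite{Bello} follows Bruck's, which is analysed in detail
in \cite{Kor}. One solves the equations $Ay_n+\theta_nJy_n=0$ and invokes
Reich's theorem \cite{Reich} for the strong convergence of $\{y_n\}$. One then
compares the iterates with this moving target, first along a subsequence and
afterwards at the remaining indices. In \cite{Bello} the comparison also uses an
inequality that fails for $p<2$ (Remark~\ref{false}).

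In Hilbert spaces the points $y_n$ can sometimes be avoided by showing that the
residual tends to zero. This is done for the continuous flow in \cite{CPS,BN},
and a residual estimate for the iteration with Lipschitz $A$ is given in
\cite{Chen}. These estimates use the inner product together with continuous
time or Lipschitz continuity, none of which is available here.

\medskip
\noindent In this paper we work instead with the running average
\[
s_{n+1}=(1-\alpha_n\theta_n)s_n+\alpha_n\theta_nx_n
\]
and use a single one-step inequality twice. Multiplied by $\theta_n$, it shows
that a weak cluster point of $\{s_n\}$ is a zero of $A$. Evaluated at that zero,
it shows that $\{x_n\}$ converges to it. No theorem about monotone operators is
needed beyond the definition \eqref{max}, and the existence of the zero of least
norm is part of the conclusion.

Several ingredients are borrowed. Locating cluster points of averages by means
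of \eqref{max} is the classical ergodic argument of \cite{Bruck77,Passty}, where
it gives weak convergence of the averages. The one-step inequality is the usual
estimate for mirror descent \cite{BT}, with the regularizing term arranged as in
\cite{CPS,BN}. The block argument in Lemma~\ref{seq} is adapted from
\cite{Bruck}. Our contribution is to couple the average with the iterates so
that the ergodic argument gives strong convergence of the iterates themselves.

\section{Preliminaries}\label{prelim}

\noindent Sequences $\{\alpha_n\}$ and $\{\theta_n\}$ in $(0,1)$ are
{\it acceptably paired} \cite{Bruck} if $\{\theta_n\}$ is nonincreasing,
$\theta_n\to0$, and there are positive integers $n(1)<n(2)<\cdots$ with
\begin{gather}
\lim_{i\to\infty}\sum_{j=n(i)}^{n(i+1)}\alpha_j^2=0,\label{p1}\\
\liminf_{i\to\infty}\ \theta_{n(i)}\sum_{j=n(i)}^{n(i+1)}\alpha_j>0,\label{p2}\\
\lim_{i\to\infty}\big(\theta_{n(i)}-\theta_{n(i+1)}\big)
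\sum_{j=n(i)}^{n(i+1)}\alpha_j=0.\label{p3}
\end{gather}
We write $t_n=\alpha_n\theta_n$ throughout.

From now on $E=L_p$ with $1<p\le2$, $E^*=L_q$, and $L=q-1=1/(p-1)$. The space
$E$ is reflexive, and $J$ is a continuous, strictly monotone bijection with
$J^{-1}u=\|u\|^{2-q}|u|^{q-2}u$. Following Alber \cite{Alber}, put
\[
\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2 .
\]
Since $\phi(y,0)=\|y\|^2$, the generalized projection $\Pi_K0$ is the point of
least norm in $K$.

In \cite{Bello}, maximality is defined by the surjectivity of $J+\lambda A$.
This implies \eqref{max}: if $Jy+Ay=Jx+u$, the hypothesis of \eqref{max} gives
$\langle x-y,Jy-Jx\rangle\ge0$, so $y=x$ and $Ax=u$.

The first lemma is classical (see \cite{BCL,Xu}). We recall its proof for
completeness.

\begin{lemma}\label{geom}
For all $x,y\in E$ and $v\in E^*$,
\begin{gather}
\|Jx+v\|^2\le\|x\|^2+2\langle x,v\rangle+L\|v\|^2,\label{smooth}\\
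\|y-x\|^2\le L\,\phi(y,x).\label{convex}
\end{gather}
\end{lemma}

\begin{proof}
Let $w=Jx+\tau v$ and $h(\tau)=\|w\|^2$, so that $h'(0)=2\langle x,v\rangle$.
If $w=0$ for some $\tau$, then $h''\equiv2\|v\|^2\le2L\|v\|^2$. Otherwise,
dropping a nonpositive term and applying H\"older's inequality, we get
$h''\le2L\|w\|^{2-q}\int|w|^{q-2}v^2\le2L\|v\|^2$. Taylor's formula gives
\eqref{smooth}. Combining \eqref{smooth} with
$\|y\|^2\ge2\langle y,Jx+v\rangle-\|Jx+v\|^2$ gives
$\phi(y,x)\ge2\langle y-x,v\rangle-L\|v\|^2$. Take $v=J(y-x)/L$.
\end{proof}

\begin{lemma}\label{seq}
Let $\{\alpha_n\}$ and $\{\theta_n\}$ be acceptably paired, $\beta\in\mathbb R$
and $C\ge0$. If a bounded real sequence $\{a_n\}$ satisfies
\[
a_{n+1}\le(1-t_n)a_n+t_n\beta+C\alpha_n^2
\]
for all large $n$, then $\limsup a_n\le\beta$.
\end{lemma}

\begin{proof}
By \eqref{p2} and \eqref{p3}, there is $c>0$ such that, for large $i$,
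\begin{equation}\label{block}
\sum_{j=n(i)}^{n(i+1)}t_j\ge\theta_{n(i+1)}\sum_{j=n(i)}^{n(i+1)}\alpha_j\ge c.
\end{equation}
The numbers $d_n=\max\{a_n-\beta,0\}$ eventually satisfy
$d_{n+1}\le e^{-t_n}d_n+C\alpha_n^2$. Hence, for large $i$ and
$n(i+1)<m\le n(i+2)$,
\[
d_m\le e^{-c}d_{n(i)}+C\sum_{j=n(i)}^{n(i+2)}\alpha_j^2 .
\]
By \eqref{p1}, $\limsup d_n\le e^{-c}\limsup d_n<\infty$. Thus $d_n\to0$.
\end{proof}

\begin{remark}\label{false}
The bound $\phi(y,x)\le\|y-x\|^2$, used in \cite[(2.12)]{Bello}, does not hold
for $p<2$. For $x=(1,0)$ and $y=(1,\varepsilon)$ in $\ell_p^2$, with
$0<\varepsilon<1$, we have
$\phi(y,x)=(1+\varepsilon^p)^{2/p}-1\ge\varepsilon^p>\varepsilon^2$. We need no
bound of this kind.
\end{remark}

\section{Main result}

\noindent In this section $A:E\to E^*$ is bounded and maximal monotone with
$0\in R(A)$, the parameters $\alpha_n,\theta_n$ lie in $(0,1)$, and $\{x_n\}$ is
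given by \eqref{alg}. Theorem~\ref{bello} is the combination of
Theorems~\ref{bounded} and~\ref{conv} below.

Put $M(x)=L(\|Ax\|+\|x\|)^2$ and let $y\in E$. By \eqref{smooth} with
$v=-\alpha_nAx_n-t_nJx_n$,
\[
\phi(y,x_{n+1})\le\phi(y,x_n)-2\alpha_n\langle x_n-y,Ax_n\rangle
-2t_n\langle x_n-y,Jx_n\rangle+M(x_n)\alpha_n^2 .
\]
Now $\langle x_n-y,Ax_n\rangle\ge\langle x_n-y,Ay\rangle$ by monotonicity, and
$2\langle x_n-y,Jx_n\rangle=\phi(y,x_n)+\|x_n\|^2-\|y\|^2$ by the definition of
$\phi$. This gives the one-step inequality
\begin{equation}\label{key}
\begin{split}
\phi(y,x_{n+1})+t_n\|x_n\|^2&+2\alpha_n\langle x_n-y,Ay\rangle\\
&\le(1-t_n)\phi(y,x_n)+t_n\|y\|^2+M(x_n)\alpha_n^2 .
\end{split}
\end{equation}

\begin{theorem}\label{bounded}
There is $\gamma>0$, depending only on $p$, $A$ and $x_1$, such that $\{x_n\}$
is bounded whenever $\alpha_n\le\gamma\theta_n$ for all $n$.
\end{theorem}

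\begin{proof}
Fix a zero $z$ of $A$ and let $r=\max\{\phi(z,x_1),\|z\|^2+1\}$. The set
$\{x:\phi(z,x)\le r\}$ is bounded by \eqref{convex}, so we can choose $\gamma>0$
with $\gamma M\le1$ on it. If $\phi(z,x_n)\le r$, then
$M(x_n)\alpha_n^2\le t_n$, and \eqref{key} gives
\[
\phi(z,x_{n+1})\le(1-t_n)r+t_n(\|z\|^2+1)\le r.
\]
By induction, every $x_n$ lies in this set.
\end{proof}

\begin{theorem}\label{conv}
Suppose that $\{\alpha_n\}$ and $\{\theta_n\}$ are acceptably paired and that
$\{x_n\}$ is bounded. Then $\{x_n\}$ converges strongly to the unique zero $x^*$
of $A$ of least norm. Moreover, $x^*$ is the only zero such that
$\langle z-x^*,Jx^*\rangle\ge0$ for all $z\in A^{-1}(0)$.
\end{theorem}

\begin{proof}
Let $C=\sup_nM(x_n)<\infty$, and define
\[
s_1=x_1,\qquad s_{n+1}=(1-t_n)s_n+t_nx_n .
\]
These are convex combinations of the iterates, so they are bounded. From a
subsequence along which $\|s_n\|$ tends to its lower limit, extract a weakly
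convergent one. Its weak limit $x^*$ satisfies $\|x^*\|\le\liminf\|s_n\|$.

\smallskip
\noindent{\it Step 1: $Ax^*=0$.} Fix $y\in E$ and consider the bounded sequence
\[
a_n=\theta_n\phi(y,x_n)+2\langle s_n-y,Ay\rangle .
\]
Since $\theta_{n+1}\le\theta_n<1$ and $\phi\ge0$, inequality \eqref{key} gives
\begin{align*}
a_{n+1}&\le\theta_n\big[\phi(y,x_{n+1})+2\alpha_n\langle x_n-y,Ay\rangle\big]
+2(1-t_n)\langle s_n-y,Ay\rangle\\
&\le(1-t_n)a_n+t_n\theta_n\|y\|^2+C\alpha_n^2 .
\end{align*}
As $\theta_n\|y\|^2\to0$, Lemma~\ref{seq} applies with every $\beta>0$. Hence
\[
2\langle x^*-y,Ay\rangle\le\limsup a_n\le0 .
\]
This holds for all $y\in E$, so $Ax^*=0$ by \eqref{max}.

\smallskip
\noindent{\it Step 2: $x_n\to x^*$.} Fix a zero $z$ of $A$ and consider the
bounded sequence
\[
b_n=\phi(z,x_n)+\|s_n\|^2 .
\]
The convexity of $\|\cdot\|^2$ and inequality \eqref{key} give
\begin{align*}
b_{n+1}&\le\phi(z,x_{n+1})+t_n\|x_n\|^2+(1-t_n)\|s_n\|^2\\
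&\le(1-t_n)b_n+t_n\|z\|^2+C\alpha_n^2 .
\end{align*}
By Lemma~\ref{seq}, $\limsup b_n\le\|z\|^2$, and therefore
\begin{equation}\label{final}
\limsup\phi(z,x_n)\le\|z\|^2-\liminf\|s_n\|^2\le\|z\|^2-\|x^*\|^2 .
\end{equation}
By Step 1 we may take $z=x^*$. Then $\phi(x^*,x_n)\to0$, and $x_n\to x^*$ by
\eqref{convex}.

\smallskip
For an arbitrary zero $z$, \eqref{final} now reads
$\phi(z,x^*)\le\|z\|^2-\|x^*\|^2$. So every zero other than $x^*$ has larger
norm, and expanding $\phi$ gives $\langle z-x^*,Jx^*\rangle\ge0$. Any zero $w$
with the same property satisfies
$\|w\|^2\le\langle x^*,Jw\rangle\le\|x^*\|\|w\|$, and hence equals $x^*$.
\end{proof}

\noindent In a Hilbert space $J$ is the identity and Lemma~\ref{geom} holds with
$L=1$. We obtain the following.

\begin{corollary}
Let $H$ be a real Hilbert space, let $A:H\to H$ be bounded and maximal monotone
with $0\in R(A)$, and let $x_1\in H$. There is $\gamma>0$ such that, for
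acceptably paired sequences with $\alpha_n\le\gamma\theta_n$, the iterates
$x_{n+1}=x_n-\alpha_n(Ax_n+\theta_nx_n)$ converge strongly to the zero of $A$ of
least norm.
\end{corollary}

\begin{remark}
Theorem~\ref{conv} also holds for a multivalued maximal monotone $A$, with
$Ax_n$ replaced by a bounded sequence $v_n\in Ax_n$. In the proof, replace the
pair $(y,Ay)$ by any point of the graph of $A$, and use $(z,0)$ in Step 2. After
a translation, this proves Theorem~\ref{bruck} for parameters in $(0,1)$.
\end{remark}

\begin{remark}
Conditions \eqref{p1}--\eqref{p3} enter only through Lemma~\ref{seq}.
Consequently, Theorem~\ref{conv} remains true for every nonincreasing null
sequence $\{\theta_n\}$ such that
\[
\sum\alpha_n\theta_n=\infty,\qquad\text{and either}\quad
\sum\alpha_n^2<\infty\quad\text{or}\quad\alpha_n/\theta_n\to0 .
\]
Indeed, in the first case the lemma follows from
\[
d_m\le e^{-(t_N+\dots+t_{m-1})}d_N+C\sum_{j=N}^{m-1}\alpha_j^2
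\]
on letting $m\to\infty$ and then $N\to\infty$. In the second case
$C\alpha_n^2\le\varepsilon t_n$ eventually, so the same estimate applies with
$(\beta+\varepsilon,0)$ in place of $(\beta,C)$. No restriction on the size of
$\theta_n-\theta_{n+1}$ is needed, in agreement with the result of \cite{CPS}
for flows in Hilbert spaces.

In particular, the lower limit printed in \cite{Bello} is sufficient if
$\sum\alpha_n^2<\infty$ or $\alpha_n/\theta_n\to0$. It gives \eqref{block} for
infinitely many $i$, and so $\sum\alpha_n\theta_n=\infty$.
\end{remark}

\section{Applications}

\noindent We record two of the consequences considered in \cite{Bello}. In both,
the parameters are acceptably paired and satisfy $\alpha_n\le\gamma\theta_n$,
where $\gamma$ is given by Theorem~\ref{bounded} for the map $A$ in the proof.

\subsection{Application to convex optimization}

\begin{theorem}
Let $f:E\to\mathbb R$ be convex, Fr\'echet differentiable and bounded on bounded
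sets, and suppose that $f$ attains its minimum. Then the iterates
$x_{n+1}=J^{-1}\big((1-t_n)Jx_n-\alpha_nf'(x_n)\big)$ converge strongly to the
minimizer of least norm.
\end{theorem}

\begin{proof}
The map $A=f'$ is monotone and continuous, hence maximal monotone, and its zeros
are the minimizers of $f$. It is bounded because
$\langle h,f'(x)\rangle\le f(x+h)-f(x)$. Apply Theorems~\ref{bounded}
and~\ref{conv}.
\end{proof}

\subsection{Application to $J$-fixed points}

\begin{theorem}
Let $T:E\to E^*$ be bounded, let $J-T$ be maximal monotone, and suppose that
$Tx=Jx$ has a solution. Then the iterates
$x_{n+1}=J^{-1}\big((1-\alpha_n-t_n)Jx_n+\alpha_nTx_n\big)$ converge strongly to
the solution of least norm.
\end{theorem}

\begin{proof}
This is \eqref{alg} for $A=J-T$.
\end{proof}

\section{Illustrations}

\noindent The following examples justify the first two comments after
Theorem~\ref{bello}. They play no part in its proof.

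\begin{example}\label{ex1}{\bf(The constant $\gamma$ cannot be arbitrary)}
Let $E=\mathbb R$, $Ax=x^3$ and $x_1=3$. The sequences $\alpha_n=(n+1)^{-1/2}$
and $\theta_n=(n+1)^{-1/4}$ are acceptably paired, with $n(i)=i^4$, and
$\alpha_n\le\theta_n$. Here $x_{n+1}=(1-t_n-\alpha_nx_n^2)x_n$. If
$\alpha_nx_n^2\ge3$, as is the case for $n=1$, then $|x_{n+1}|\ge2|x_n|$ and
$\alpha_{n+1}x_{n+1}^2\ge3$. Thus $|x_n|\to\infty$.
\end{example}

\begin{example}\label{ex2}{\bf(A lower limit in \eqref{p3} is not enough)}
We construct $A$ and $x_1$ for which no $\gamma$ works. Regard $\mathbb C$ as
the Euclidean plane. For $\zeta\in\mathbb C$ put
\[
\sigma=\sqrt{\max\{|\zeta|^2-1,0\}},\qquad
w=\frac{\zeta}{1+\mathrm i\sigma},\qquad B\zeta=\mathrm iw .
\]
Then $B$ is continuous and $|w|\le1$, with equality when $\sigma>0$. Since
$\zeta=w+\mathrm i\sigma w$,
\[
\langle\zeta-\zeta',B\zeta-B\zeta'\rangle
=\langle\sigma w-\sigma'w',w-w'\rangle
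=(\sigma+\sigma')(1-\langle w,w'\rangle)\ge0 .
\]
On the real Hilbert space $\ell_2(\mathbb C)$, which is isometric to $L_2[0,1]$,
define
\[
A\big((\xi_k)_{k\ge1}\big)=\big(2^{-k}B(4^k\xi_k)\big)_{k\ge1},
\qquad x_1=(2^{-k})_{k\ge1}.
\]
The map $A$ is bounded, monotone and continuous, hence maximal monotone. Its
zero of least norm is $0$.

Given $\gamma\in(0,1)$, fix $k$ with $4^k\gamma\ge3$, and let $\zeta_n$ be the
$k$th coordinate of $x_n$. Since $B\zeta/\zeta$ is never real, $\zeta_n\ne0$ for
all $n$. If $x_n\to0$, then for large $n$
\[
|\zeta_{n+1}|^2=m_n|\zeta_n|^2,\qquad\text{where }
m_n=(1-t_n)^2+4^k\alpha_n^2,
\]
and so $m_1\cdots m_n\to0$. We choose the parameters to prevent this.

Start with $n(1)=1$, $\theta_1=1/2$ and $\alpha_1=\gamma/2$. If
$\theta_{n(i)}=1/N$, put $n(i+1)=n(i)+iN^2$. On the block $n(i)<j\le n(i+1)$ put
$\alpha_j=\gamma/(iN)$ and use one of the rules
\[
\text{(a)}\quad\theta_j=\frac1{iN},\qquad\qquad
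\text{(b)}\quad\theta_j=\frac1N .
\]
Under either rule $\alpha_j\le\gamma\theta_j$, and the sums over the block
satisfy $\sum\alpha_j^2=\gamma^2/i$ and $\theta_{n(i)}\sum\alpha_j=\gamma$. So
\eqref{p1} and \eqref{p2} hold. Under (b), the quantity in \eqref{p3} is zero.
Under (a), $\alpha_j^2=\gamma t_j$, so $m_j\ge1+t_j$ and the product of the
$m_j$ over the block is at least $1+\gamma/i$.

Since $\prod_i(1+\gamma/i)=\infty$, we can use (a) on one or more blocks until
$m_1\cdots m_{n(i+1)}\ge1$, then use (b) once, and repeat. Then $\{\theta_n\}$ is
nonincreasing and tends to $0$, and \eqref{p3} holds with a lower limit, but
$x_n\not\to0$.

For a strictly decreasing sequence, add $4^{-n}$ to $\theta_n$. The products
$m_1\cdots m_n$ change by factors bounded away from zero, and the lower limit in
\eqref{p3} is still zero because $N\le2n(i)$.
\end{example}

\end{document}
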